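\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title[A Beurling--Malliavin theorem for phase retrieval]{A Beurling--Malliavin theorem for conjugate and vector-valued phase retrieval on circulant graphs}
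\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the recovery of a bandlimited signal with values in $\R^d$ from its magnitudes on a separated set $X\subset\R$ and the relative magnitudes between each point of $X$ and its $q$ successors. The case $d=2$ is conjugate phase retrieval. We show that if $q\ge d$ and the Beurling--Malliavin density of $X$ exceeds
\[
\max\Big\{2,\frac{q+1}{q+1-d}\Big\}
\]
times the Nyquist rate, then every signal is determined up to an isometry, even among bandlimited signals with values in spaces of higher dimension. No regularity of $X$ and no nondegeneracy of the samples is assumed. For this form of uniqueness the constant is optimal for all $q\ge d$, and no density is sufficient when $q<d$. For $q\ge 2d-1$, uniqueness among $\R^d$-valued signals holds on every separated set above twice the Nyquist rate and fails on every separated set below it. The proof extends the Beurling--Malliavin uniqueness theorem from zeros to ranks: for $m$ linearly independent real bandlimited functions, the coranks of the matrices of $m$ consecutive samples have density at most $m$ times the Nyquist rate. We also obtain a convergent reconstruction by semidefinite programming.
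\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks whether a signal can be recovered, up to the unavoidable symmetries, from the magnitudes of linear measurements. Its basic infinite-dimensional model is the Paley--Wiener space
\[
PW_B=\{f\in L^2(\R):\operatorname{supp}\hat f\subset[-B,B]\},\qquad \hat f(\xi)=\int_\R f(t)e^{-2\pi it\xi}\,dt,
\]
whose Nyquist rate is $2B$. For real-valued signals there is an irregular sampling theorem. Every real $f\in PW_B$ is determined, up to a sign, by its unsigned samples on any separated set of lower Beurling density larger than $4B$, and the constant $4B$ cannot be reduced \cite{AG,Th}. In this paper we prove a theorem of the same kind for complex-valued and vector-valued signals.

For such signals the magnitudes $|f(x)|$ are not enough, and one adds relative magnitudes $|f(x)-f(y)|$. A complex-valued signal can then be recovered at best up to a unimodular constant and conjugation. This is conjugate phase retrieval \cite{LLW,Mc}. It is the case $d=2$ of the recovery of an $\R^d$-valued signal up to an orthogonal matrix, which Chen, Cheng and Sun \cite{CCS} formulated on graphs. Throughout, $X=\{x_n\}_{n\in\Z}$ is an increasing sequence which is separated, that is, $\inf_n(x_{n+1}-x_n)>0$. The circulant graph $\cG_q$ on $\Z$ joins $i$ and $j$ when $0<|i-j|\le q$, and the associated phaseless samples are
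\begin{equation}\label{data}
|f(x_n)|\quad\text{and}\quad|f(x_{n+k})-f(x_n)|,\qquad n\in\Z,\ 1\le k\le q.
\end{equation}
By polarization, they carry the same information as the inner products $\langle f(x_i),f(x_j)\rangle$ with $|i-j|\le q$.

Two methods have been used for data of this kind. The first propagates the phase from one complete subgraph to the next \cite{CCS,CWX,PYB}. In particular, Cheng, Wu and Xian \cite[Theorems 3.4 and 4.3]{CWX} showed that \eqref{data} with $q=2$ determines a complex-valued signal on any set of sampling, provided that no two consecutive samples lie on a line through the origin. This method allows irregular sets, but it does not reach all signals. For instance, it cannot cross a run of $q$ vanishing samples, and a bandlimited signal may have infinitely many such runs however dense $X$ is.

The second method measures $|f(x+b)-f(x)|$ with a fixed offset $b$, or more generally the outputs of fixed filters. The squared outputs are bandlimited, so they can be interpolated to the whole line, where results such as McDonald's theorem \cite{Mc} apply; see \cite{LLW}, \cite[Theorem 3.2]{CWX} and \cite{LNWZ}. This method reaches all signals. It does not apply to \eqref{data} on an irregular set, because the offsets $x_{n+k}-x_n$ then vary with $n$.

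We treat all signals and all separated sets together. The relevant density is that of Beurling and Malliavin \cite{BM,Ko,Po}. A sequence of disjoint bounded intervals $I_k$ is called \emph{long} if
\begin{equation}\label{long}
\sum_k\frac{|I_k|^2}{1+\operatorname{dist}(0,I_k)^2}=\infty .
\end{equation}
Given multiplicities $\nu=(\nu_n)_{n\in\Z}$ with $\nu_n\ge0$, let $D^*(X,\nu)$ be the supremum of the numbers $a$ for which some long sequence satisfies
\begin{equation}\label{dense}
\sum_{x_n\in I_k}\nu_n\ge a|I_k|\quad\text{for all }k .
\end{equation}
The Beurling--Malliavin density $D^*(X)$ corresponds to $\nu_n\equiv1$. It lies between the lower and upper Beurling densities of $X$, so it is the usual density when $X$ is periodic.

Our main result says that for $q\ge d$, the samples \eqref{data} determine every $\R^d$-valued bandlimited signal up to an isometry as soon as
\begin{equation}\label{kappa}
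D^*(X)>2B\,\kappa(d,q),\qquad\text{where }\ \kappa(d,q)=\max\Big\{2,\frac{q+1}{q+1-d}\Big\};
\end{equation}
see Theorem \ref{thm.suff}. The competing bandlimited signal may take values in any real Hilbert space. This stronger uniqueness is what a convex relaxation of PhaseLift type \cite{CSV} requires, and it leads to Algorithm \ref{alg}. For it, the constant $\kappa(d,q)$ is optimal for every $q\ge d$, and no density is sufficient when $q<d$; see Theorem \ref{thm.nec}. For example, the optimal constant for complex-valued signals on the graph of \cite{CWX} is $\kappa(2,2)=3$.

For $q\ge2d-1$ we also settle the usual problem, in which the competitor is $\R^d$-valued. Uniqueness holds on every separated set with $D^*(X)>4B$ and fails on every separated set with $D^*(X)<4B$; see Corollary \ref{cor}. Thus the critical density is the same in every dimension as for real-valued signals. All these densities count sampling points, each of which carries $q+1$ measurements. We do not decide the case of equality, nor the best constant for $\R^d$-valued competitors when $q<2d-1$.

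The source of these results is a uniqueness theorem for ranks. Let $F:\R\to\R^m$ have linearly independent components in $PW_B$, and let $\nu_n$ be the corank of the matrix $(F(x_n),\dots,F(x_{n+m-1}))$. We show in Theorem \ref{thm.rank} that
\begin{equation}\label{rank.intro}
D^*(X,\nu)\le 2Bm .
\end{equation}
For $m=1$ this is the uniqueness half of the Beurling--Malliavin theorem. If $X=\beta\Z$, the coranks are bounded by the multiplicities of zeros of the entire function $\det(F(t),\dots,F(t+(m-1)\beta))$. For irregular $X$ no such function is available. For polynomials, the question whether rank conditions at consecutive real points behave like zeros of the Wronskian belongs to the secant conjecture of real Schubert calculus \cite{Sec}; see \cite{EGSV} for $m=2$ and \cite{KP} for conditions of corank one on disjoint intervals. We do not use these results. Our proof plays two properties of the indefinite form $\tr(A\overline A)$ against each other. It vanishes on certain real matrices built from the linear relations between consecutive samples, and it is nonnegative on all complex matrices of rank one.

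We write $|\cdot|$ for Euclidean, Hilbert and Frobenius norms, and $\overline A$ for the entrywise conjugate of $A$. We set $\sigma=2\pi B$. The Bernstein space $\cB_\sigma\supset PW_B$ consists of the entire functions $h$ of exponential type at most $\sigma$ with $\|h\|_\infty=\sup_\R|h|<\infty$. They satisfy $|h(z)|\le\|h\|_\infty e^{\sigma|\Im z|}$. For a real Hilbert space $H$, we denote by $\cB_\sigma(H)$ the space of functions $g:\R\to H$ with $\langle g(\cdot),e\rangle\in\cB_\sigma$ for all $e\in H$, and by $PW_B(H)$ the subspace of square integrable ones.

\section{Linear relations of signals residing on circulant graphs}\label{sec.graph}

In this section we convert rank deficiencies of a graph signal into a large space of matrix-valued rational functions with vanishing energy. No bandlimitedness is involved.

Let $(F_n)_{n\in\Z}$ be a signal with values in $\R^m$. Its coranks on the maximal complete subgraphs of $\cG_{m-1}$ are
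\begin{equation}\label{corank}
\nu_n=m-\rank(F_n,\dots,F_{n+m-1}),\qquad n\in\Z .
\end{equation}
Fix $N\ge1$. We call $v=(v_1,\dots,v_N)\in(\R^m)^N$ \emph{elementary} if there are indices $1\le i\le j\le N$, real numbers $\lambda_k$ vanishing for $k\notin[i,j]$, and a vector $u\in\R^m$ such that
\begin{equation}\label{elem}
\sum_k\lambda_kF_k=0,\qquad u\perp F_i,\dots,F_j,\qquad v_k=\lambda_ku\ \text{ for all }k .
\end{equation}
Let $\cM$ be the real linear span of the elementary signals. It is modelled on the conormal space to rank conditions on consecutive vectors, which define the positroid varieties \cite{KLS}. We need only the following two properties.

\begin{lemma}\label{lem.dim}
We have $\dim\cM\ge\sum_{n=1}^N\nu_n-2m^2$.
\end{lemma}

\begin{proof}
Call a pair $(i,j)$ \emph{redundant} if $i\le j\le i+m-1$ and $F_j\in\spn(F_i,\dots,F_{j-1})$, the empty span being $\{0\}$. For each $i$ there are exactly $\nu_i$ redundant pairs $(i,j)$.

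For $m\le j\le N$, let $e_j$ be the number of redundant pairs with second entry $j$. If $e_j>0$, one of them has $i\ge j-m+e_j\ge1$. For this $i$ the span of $F_i,\dots,F_j$ has dimension at most $j-i\le m-e_j$, and these vectors satisfy a relation with $\lambda_j=1$. Hence there are $e_j$ elementary signals which vanish after $j$ and have linearly independent values at $j$. The signals obtained for all $j$ are linearly independent, by triangularity. Therefore
\[
\dim\cM\ge\sum_{j=m}^Ne_j\ge\sum_{i=m}^{N-m+1}\nu_i\ge\sum_{i=1}^N\nu_i-2m^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem.null}
Let $v\in\cM$ and $Y_n=\sum_{k\le n}v_kF_k^T$. Then $Y_N=0$, and $\tr(Y_n^2)=0$ for $1\le n\le N$.
\end{lemma}

\begin{proof}
For the elementary signal \eqref{elem} we have $Y_n=up_n^T$, where $p_n=\sum_{k\le n}\lambda_kF_k$ vanishes for $n\ge j$. In particular $Y_N=0$, and this extends to $\cM$ by linearity.

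By bilinearity, it remains to show that $\tr(Y_nY_n')=0$ for any two elementary signals, where primes refer to the second one. By symmetry we may assume $i\le i'$. We have
\[
\tr(Y_nY_n')=\langle p_n,u'\rangle\,\langle p_n',u\rangle .
\]
If $n\ge j$, the first factor vanishes. If $n<j$, then $p_n'$ is a linear combination of vectors $F_k$ with $i\le i'\le k\le n<j$. These are orthogonal to $u$, so the second factor vanishes.
\end{proof}

For a matrix-valued function $A$ on the upper half-plane $\C_+=\{z=x+iy:y>0\}$, put
\[
\|A\|^2=\iint_{\C_+}|A(z)|^2\,y\,dx\,dy,\qquad Q(A)=\iint_{\C_+}\tr\big(A(z)\overline{A(z)}\big)\,y\,dx\,dy .
\]
We call the real number $Q(A)$, defined when $\|A\|<\infty$, the energy of $A$. Since $|\tr(A\overline{E})|\le|A||E|$, we have
\begin{equation}\label{Qcont}
|Q(A+E)-Q(A)|\le2\|A\|\|E\|+\|E\|^2 .
\end{equation}
The order of the sampling points on the line enters through the next proposition.

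\begin{proposition}\label{prop.energy}
Let $x_1<\dots<x_N$, let $v\in\cM$, and put $\Phi(z)=\sum_{k=1}^N\dfrac{v_kF_k^T}{z-x_k}$. Then
\[
\|\Phi\|^2=\frac{\pi^2}2\sum_{n=1}^{N-1}(x_{n+1}-x_n)|Y_n|^2\qquad\text{and}\qquad Q(\Phi)=0 .
\]
\end{proposition}

\begin{proof}
We first recall the Littlewood--Paley identity in the form that we need. For real numbers $r_k$ with sum zero, put
\[
\varphi_r(z)=\sum_k\frac{r_k}{z-x_k},\qquad S_r(x)=\sum_{x_k\le x}r_k,\qquad \tilde r(\xi)=\sum_kr_ke^{-i\xi x_k}.
\]
Then $\varphi_r(z)=-i\int_0^\infty\tilde r(\xi)e^{i\xi z}\,d\xi$ in $\C_+$. The step function $S_r$ has compact support, $\int S_r(x)e^{-i\xi x}\,dx=\tilde r(\xi)/(i\xi)$, and $|\tilde r|$ is even. Two applications of Plancherel's theorem give
\[
\iint_{\C_+}|\varphi_r|^2\,y\,dx\,dy=\frac\pi2\int_0^\infty\frac{|\tilde r(\xi)|^2}{\xi^2}\,d\xi=\frac{\pi^2}2\int_\R S_r(x)^2\,dx .
\]
As $Y_N=0$, this applies to every entry of $\Phi$ and gives the formula for $\|\Phi\|^2$. We now polarize the identity, apply it to the pair of entries $\Phi_{ab},\Phi_{ba}$, and sum over $a$ and $b$. This gives
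\[
Q(\Phi)=\frac{\pi^2}2\sum_{n=1}^{N-1}(x_{n+1}-x_n)\tr(Y_n^2),
\]
which vanishes by Lemma \ref{lem.null}.
\end{proof}

\section{Ranks of consecutive samples of bandlimited signals}\label{sec.rank}

We recall the classical theorem; see \cite{Ko,Po} for its formulation with long intervals. We use it only to construct examples.

\begin{lemma}[Beurling and Malliavin \cite{BM}]\label{lem.BM}
Let $X$ be separated. If $D^*(X)<2B$, then some nonzero function in $PW_B$ vanishes on $X$. If $D^*(X)>2B$, then there is no such function.
\end{lemma}

By taking its real or imaginary part, we may assume that this function is real-valued. For any $L$, the intervals of length at most $L$ make a finite contribution to \eqref{long}, so they may be deleted from a long sequence. Consequently, if $X'$ consists of the points $x_n$ whose indices lie in $s$ given residue classes modulo $P$, then
\begin{equation}\label{subset}
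D^*(X')\le\frac sP\,D^*(X),
\end{equation}
because $\#(X'\cap I)\le\frac sP\,\#(X\cap I)+s$ for every bounded interval $I$.

The following theorem extends the second assertion of Lemma \ref{lem.BM} from zeros to ranks.

\begin{theorem}\label{thm.rank}
Let $F\in\cB_\sigma(\R^m)$ have linearly independent components, let $X$ be separated, and let $\nu_n$ be the coranks \eqref{corank} of the samples $F_n=F(x_n)$. Then
\[
D^*(X,\nu)\le2Bm .
\]
In particular, if $0\le r<m$ and every $m$ consecutive samples span a space of dimension at most $r$, then $D^*(X)\le 2Bm/(m-r)$.
\end{theorem}

We will show that too many rank deficiencies in an interval force the Wronskian
\[
W=\det\big(F,F',\dots,F^{(m-1)}\big)
\]
to be exponentially small on a fixed proportion of that interval. Normalize $F$ so that $|F|\le1$ on $\R$, and hence $|F(z)|\le e^{\sigma|\Im z|}$. Fix $\rho\in(0,1]$ with $x_{n+1}-x_n\ge2\rho$ for all $n$. Let $\delta\in(0,1)$, to be chosen later, and put $\tau=\sigma+\delta$. Until the end of the proof of Theorem \ref{thm.rank}, the positive constants $C,c_0,c_1,\ell_1$ depend only on $m,\sigma,\rho,\delta$.

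By Lemma \ref{lem.approx}, for every interval $I$ of sufficiently large length $\ell$ there is a space $\cE_I$ of real functions on $I$ such that
\begin{equation}\label{dimE}
\dim\cE_I\le\frac{(1+2\delta)(\sigma+2\delta)}{\pi}\,\ell+1
\end{equation}
and
\begin{equation}\label{approx}
\inf_{\varphi\in\cE_I+i\cE_I}\ \sup_I|h-\varphi|\le e^{-2c_0\ell}\|h\|_\infty,\qquad h\in\cB_\tau .
\end{equation}
Relabel $X$ so that $X\cap I=\{x_1,\dots,x_N\}$, and note that $N\le C\ell$. With $\cM$ as in Section \ref{sec.graph}, put
\[
\cM_I=\Big\{v\in\cM:\ \sum_{k=1}^N\varphi(x_k)v_k=0\ \text{ for all }\varphi\in\cE_I\Big\}.
\]

\begin{lemma}\label{lem.key}
There are $c_1,\ell_1>0$ with the following property. If $\ell\ge\ell_1$ and $0\ne v\in\cM_I$, then there is an index $j$ such that $v_j\ne0$ and
\begin{equation}\label{small}
|W(t)|\le e^{-c_1\ell}\qquad\text{for all } t\in[x_j-\rho/4,\,x_j+\rho/4].
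\end{equation}
\end{lemma}

\begin{proof}
Normalize $v$ and choose $j$ so that $|v_j|=\max_k|v_k|=1$. After a translation we have $x_j=0$, and then $|x_k|\le\ell$ for $1\le k\le N$. Put $\eta=e^{-c_0\ell}$. By \eqref{approx}, for large $\ell$,
\begin{equation}\label{annih}
\Big|\sum_kh(x_k)v_k\Big|\le Ne^{-2c_0\ell}\|h\|_\infty\le\eta\|h\|_\infty,\qquad h\in\cB_\tau .
\end{equation}
Let $\Phi$ be as in Proposition \ref{prop.energy}. Since $|Y_n|\le N$, we have
\begin{equation}\label{Phi}
\|\Phi\|^2\le C\ell^3\qquad\text{and}\qquad Q(\Phi)=0 .
\end{equation}
Define
\[
\Psi(z)=\sum_k\frac{e^{i\tau(z-x_k)}}{z-x_k}\,v_k,\qquad E(z)=\Psi(z)F(z)^T-\Phi(z).
\]
The proof has three parts.

(a) We show that $E$ is small, so that $\Phi$ is close to a function of rank one. For $z=x+iy\in\C_+$ we have
\[
E(z)=\sum_kv_k\,h_z(x_k)^T,\qquad\text{where }\ h_z(t)=\frac{e^{i\tau(z-t)}F(z)-F(t)}{z-t}.
\]
Since $|e^{i\tau z}F(z)|\le e^{-\delta y}$, the numerator is an entire function of $t$ bounded by $2e^{\tau|\Im t|}$. It vanishes at $t=z$, so $h_z$ is entire of type at most $\tau$. For real $t$ with $|t-z|\ge1$ we have $|h_z(t)|\le2$. If the disc $|t-z|<1$ meets $\R$, then it lies in the strip $|\Im t|<2$, and the maximum principle gives $|h_z|\le2e^{2\tau}$ in it. Applying \eqref{annih} to the components of $h_z$, we obtain
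\begin{equation}\label{Enear}
|E(z)|\le C\eta,\qquad z\in\C_+ .
\end{equation}

Now let $z\in\C_+$ with $|z|\ge2\ell$. As $Y_N=0$, we may replace $1/(z-x_k)$ by $1/(z-x_k)-1/z$ in the definition of $\Phi$. Hence
\begin{equation}\label{Efar}
|E(z)|\le|\Phi(z)|+|\Psi(z)||F(z)|\le\frac{2N\ell}{|z|^2}+\frac{2Ne^{-\delta y}}{|z|}.
\end{equation}
Put $R=\eta^{-1/2}$, which exceeds $2\ell$ for large $\ell$. The integrals of $y|z|^{-4}$ and $ye^{-2\delta y}|z|^{-2}$ over $\C_+\cap\{|z|>R\}$ are at most $C/R$. Using \eqref{Enear} for $|z|\le R$ and \eqref{Efar} for $|z|>R$, we get
\begin{equation}\label{Enorm}
\|E\|^2\le C\big(\eta^2R^3+\ell^4/R\big)\le C\ell^4\eta^{1/2}.
\end{equation}

(b) We use the sign of the energy in rank one. If $A=ab^T$ with $a,b\in\C^m$, then
\[
\tr(A\overline A)=(b^T\overline a)(\overline b^{\,T}a)=|a^T\overline b|^2 .
\]
Since $F$ is real on $\R$, we have $\overline{F(z)}=F(\bar z)$. Therefore \eqref{Qcont}, \eqref{Phi} and \eqref{Enorm} give
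\begin{equation}\label{pos}
\iint_{\C_+}\big|\Psi(z)^TF(\bar z)\big|^2\,y\,dx\,dy=Q(\Phi+E)\le C\ell^4\eta^{1/4}.
\end{equation}

(c) We separate the variables $z$ and $\bar z$. In the bidisc $|z|,|w|<\rho$, the function
\[
G(z,w)=z\,\Psi(z)^TF(w)
\]
is holomorphic and bounded by $e^{\tau+\sigma}N$, because $|z|\le|z-x_k|$ there for every $k$. Moreover $G(0,w)=v_j^TF(w)$. By \eqref{pos} and Lemma \ref{lem.two}, applied to $G/(e^{\tau+\sigma}N)$, there is an absolute constant $\theta>0$ such that
\[
|v_j^TF(w)|\le C\ell\,(\ell^4\eta^{1/4})^\theta\qquad\text{for }|w|\le\rho/2 .
\]
By Cauchy's estimates the same bound holds, with a larger $C$, for $v_j^TF^{(s)}(t)$ when $0\le s<m$ and $|t|\le\rho/4$. In an orthonormal basis of $\R^m$ beginning with $v_j$, these numbers form the first row of the Wronskian matrix, and the other entries are bounded by $C$. Thus \eqref{small} holds for large $\ell$, with $c_1=c_0\theta/8$.
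\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.rank}]
Suppose that a long sequence $(I_k)$ satisfies \eqref{dense} with $a>2Bm=m\sigma/\pi$. Choose $\delta$ so small that
\[
\varepsilon=a-m(1+2\delta)(\sigma+2\delta)/\pi>0 .
\]
After deleting short intervals, we may assume that all lengths $\ell_k=|I_k|$ exceed any prescribed constant. Let $I$ be one of these intervals and $\ell$ its length. By Lemma \ref{lem.dim} and \eqref{dimE},
\[
\dim\cM_I\ge a\ell-2m^2-m\dim\cE_I\ge\varepsilon\ell/2 .
\]
Let $J$ be the set of indices $1\le j\le N$ for which \eqref{small} holds. By Lemma \ref{lem.key}, the map $v\mapsto(v_j)_{j\in J}$ is injective on $\cM_I$. Hence $\#J\ge\varepsilon\ell/(2m)$. The intervals in \eqref{small} are disjoint, and at least half of each lies in $I$. With $\log^-s=\max(0,-\log s)$, we conclude that
\[
\int_I\log^-|W(t)|\,dt\ge c\,\ell^2,\qquad\text{where }c=\frac{\varepsilon\rho c_1}{8m}.
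\]
Put $d_k=\operatorname{dist}(0,I_k)$. Summing over the intervals, we obtain
\[
\int_\R\frac{\log^-|W(t)|}{1+t^2}\,dt\ge c\sum_k\frac{\ell_k^2}{1+(d_k+\ell_k)^2}.
\]
This series diverges. Indeed, every term with $\ell_k>1+d_k$ is at least $1/5$, and every other term is comparable to the corresponding term of \eqref{long}.

On the other hand, $W\in\cB_{m\sigma}$. It is not identically zero, since the components of $F$ are linearly independent entire functions. The logarithmic integral of such a function converges \cite[Chapter III]{Ko}, which is a contradiction. The last assertion of the theorem is the case $\nu_n\ge m-r$.
\end{proof}

\begin{remark}
The bound $2Bm/(m-r)$ is sharp for every separated set and all $0\le r<m$. Suppose that $D^*(X)<2Bm/(m-r)$. By \eqref{subset} and Lemma \ref{lem.BM}, for some $B'<B$ there is a nonzero real $h\in PW_{B'}$ which vanishes at $x_n$ whenever $n\equiv1,\dots,m-r\pmod m$. For distinct small $\omega_k>0$, the functions $h(t)\cos\omega_kt$, $1\le k\le m$, belong to $PW_B$ and are linearly independent. They have $m-r$ common zeros among any $m$ consecutive points of $X$.
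\end{remark}

We will apply Theorem \ref{thm.rank} to kernels. The \emph{rank} of a kernel $\Delta:\R^2\to\R$ is the dimension of the span of the functions $\Delta(\cdot,t)$, $t\in\R$. A bandlimited kernel of low rank is determined by its samples near the diagonal.

\begin{proposition}\label{prop.kernel}
Let $\Delta:\R^2\to\R$ belong to $\cB_\sigma$ in each variable and have rank at most $q+1$. If $X$ is separated, $D^*(X)>4B$, and $\Delta(x_i,x_j)=0$ whenever $|i-j|\le q$, then $\Delta=0$.
\end{proposition}

\begin{proof}
Suppose that the rank is $m\ge1$. Write $\Delta(s,t)=F(s)^TG(t)$, where the components of $F$ form a basis of the span of the functions $\Delta(\cdot,t)$. The values of $G$ span $\R^m$, so the components of $G$ are linearly independent. If $F(s_1),\dots,F(s_m)$ is a basis of $\R^m$, these components are linear combinations of the functions $\Delta(s_k,\cdot)$. Thus Theorem \ref{thm.rank} applies to both $F$ and $G$.

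As $m\le q+1$, the vectors $F(x_n),\dots,F(x_{n+m-1})$ are orthogonal to the vectors $G(x_n),\dots,G(x_{n+m-1})$. Hence $\nu_n(F)+\nu_n(G)\ge m$ for all $n$. Take $a>4B$ and a long sequence with $\#(X\cap I_k)\ge a|I_k|$. On each $I_k$, either the coranks of $F$ or those of $G$ sum to at least $ma|I_k|/2$. One of the two resulting subsequences is long. Since $ma/2>2Bm$, this contradicts Theorem \ref{thm.rank}.
\end{proof}

\section{Conjugate and vector-valued phase retrieval in the Paley--Wiener space}

We now return to the phaseless samples \eqref{data}. Our first theorem places no condition on the values of the signal.

\begin{theorem}\label{thm.suff}
Let $q\ge d\ge1$, and let $X$ be a separated set with $D^*(X)>2B\,\kappa(d,q)$, where $\kappa$ is defined in \eqref{kappa}. Let $H$ be a real Hilbert space. If $f\in\cB_\sigma(\R^d)$ and $g\in\cB_\sigma(H)$ have the same phaseless samples \eqref{data}, then
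\[
\langle g(s),g(t)\rangle=\langle f(s),f(t)\rangle\qquad\text{for all }s,t\in\R .
\]
Equivalently, $g=Uf$ for a linear isometry $U$ from the span of the values of $f$ into $H$. If $H=\R^d$, then $U$ extends to an orthogonal matrix.
\end{theorem}

\begin{proof}
The kernel $\Delta(s,t)=\langle g(s),g(t)\rangle-\langle f(s),f(t)\rangle$ belongs to $\cB_\sigma$ in each variable, and $\Delta(x_i,x_j)=0$ for $|i-j|\le q$. If its rank is at most $q+1$, then $\Delta=0$ by Proposition \ref{prop.kernel}.

Suppose that the rank is larger, possibly infinite. Put $m=q+1$, and choose $t_1,\dots,t_m$ so that $F=(\Delta(\cdot,t_1),\dots,\Delta(\cdot,t_m))^T$ has linearly independent components. For all $n$ and all real $\lambda_0,\dots,\lambda_q$ we have
\[
\Big|\sum_{k=0}^q\lambda_kg(x_{n+k})\Big|^2=\Big|\sum_{k=0}^q\lambda_kf(x_{n+k})\Big|^2 .
\]
So every linear relation among $m$ consecutive samples of $f$ also holds for $g$, and hence for $F$. It follows that every $m$ consecutive samples of $F$ span a space of dimension at most $d$. Theorem \ref{thm.rank} gives $D^*(X)\le2B(q+1)/(q+1-d)$, contrary to the hypothesis.
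\end{proof}

The next theorem shows that both terms in the definition of $\kappa(d,q)$ are needed. Part (i) adapts the usual splitting of the sampling set for real-valued signals \cite{AG,Th}.

\begin{theorem}\label{thm.nec}
Let $d\ge1$ and $q\ge0$.
\begin{enumerate}
\item[(i)] For every separated set $X$ with $D^*(X)<4B$, there are real-valued $f,g\in PW_B$ with the same samples \eqref{data} such that $|f|\ne|g|$.
\item[(ii)] Let $D>0$, and assume that $D<2B(q+1)/(q+1-d)$ if $q\ge d$. Then there are a periodic separated set $X$ of density $D$ and signals $f\in PW_B(\R^d)$ and $g\in PW_B(\R^{d+1})$ with the same samples \eqref{data}, such that the values of $g$ span $\R^{d+1}$.
\end{enumerate}
In both cases $g$ is not the image of $f$ under a linear isometry.
\end{theorem}

\begin{proof}
(i) Choose an integer $L>q$ with $\frac{L+q}{2L}D^*(X)<2B$, and put
\[
A_1=\{1,\dots,L-q\}+2L\Z,\qquad A_2=A_1+L .
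\]
By \eqref{subset} and Lemma \ref{lem.BM}, for $k=1,2$ there is a nonzero real $u_k\in PW_B$ with $u_k(x_n)=0$ for all $n\notin A_k$. The distance between $A_1$ and $A_2$ is $q+1$, so $u_1(x_i)u_2(x_j)=0$ whenever $|i-j|\le q$. Hence $f=u_1+u_2$ and $g=u_1-u_2$ have the same samples \eqref{data}. The entire function $f^2-g^2=4u_1u_2$ is not zero.

(ii) We take $X=\beta\Z\cup Z$. If $q<d$, let $\beta=1/D$ and $Z=\emptyset$. If $q\ge d$, let
\[
\beta=\frac{q+1}{dD},\qquad Z=\Big\{\frac{j\beta}{q+2-d}:1\le j\le q+1-d\Big\}+d\beta\Z .
\]
In the second case, any $q+1$ consecutive points of $X$ include exactly $d$ points of $\beta\Z$. So in both cases $X$ has density $D$, and two points of $\beta\Z$ that are joined by an edge are at distance $k\beta$ with $k\le d-1$. By the assumption on $D$, the density of $Z$ is less than $2B$. Choose $B'<B$ and a nonzero real $w\in PW_{B'}$ vanishing on $Z$.

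Choose frequencies
\[
0=\omega_0<\omega_1<\dots<\omega_d<\min\{2\pi(B-B'),\pi/\beta\},
\]
and put $s_j=\cos\omega_j\beta$ and $b_j=\prod_{i\ne j}|s_j-s_i|^{-1}$. The nodes $s_j$ are strictly decreasing. Thus $\sum_j(-1)^jb_jP(s_j)$ is the divided difference of $P$ at these $d+1$ nodes, and it vanishes for polynomials of degree less than $d$. Taking the Chebyshev polynomials, we get
\begin{equation}\label{moments}
\sum_{j=0}^d(-1)^jb_j\cos(k\beta\omega_j)=0,\qquad 0\le k\le d-1 .
\end{equation}
Let $\gamma_0=\sqrt{b_0}\,w$, and let $\gamma_j(t)=\sqrt{b_j}\,w(t)(\cos\omega_jt,\sin\omega_jt)$ for $1\le j\le d$. One of the signals $(\gamma_j)_{j\text{ even}}$ and $(\gamma_j)_{j\text{ odd}}$ has $d$ components, and we call it $f$. The other has $d+1$ components, and we call it $g$. All components belong to $PW_B$ and are linearly independent. Finally,
\[
\langle g(s),g(t)\rangle-\langle f(s),f(t)\rangle=\pm\,w(s)w(t)\sum_{j=0}^d(-1)^jb_j\cos\omega_j(s-t).
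\]
Let $(s,t)=(x_n,x_{n+k})$ with $0\le k\le q$. The right side vanishes by the choice of $w$ if one of the two points lies in $Z$, and by \eqref{moments} otherwise.
\end{proof}

Since $\kappa(d,q)=2$ for $q\ge2d-1$, the two theorems give the following dichotomy. For its negative part, we multiply the signals in Theorem \ref{thm.nec}(i) by a unit vector.

\begin{corollary}\label{cor}
Let $X$ be separated and $q\ge2d-1$. If $D^*(X)>4B$, then every signal in $PW_B(\R^d)$ is determined by \eqref{data} up to an orthogonal matrix. If $D^*(X)<4B$, then some signal is not.

In particular, every complex-valued $f\in PW_B$ is determined by \eqref{data}, up to a unimodular constant and conjugation, if $q\ge3$ and $D^*(X)>4B$. The same conclusion holds if $q=2$ and $D^*(X)>6B$.
\end{corollary}

\begin{remark}
Let $2\le d\le q<2d-1$, and allow only $\R^d$-valued competitors. By Theorem \ref{thm.suff}, and by Theorem \ref{thm.nec} with $d-1$ in place of $d$, the best constant in \eqref{kappa} then lies between $\kappa(d-1,q)$ and $\kappa(d,q)$. We have not determined it. The lower bound shows that Corollary \ref{cor} is false for $q<2d-3$.
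\end{remark}

\begin{remark}
Proposition \ref{prop.kernel} also gives phase retrieval without the conjugation ambiguity. For $\C^d$-valued signals, add the measurements $|f(x_{n+k})-if(x_n)|$ to \eqref{data}. The Hermitian inner products along the edges are then known. For two such signals, the real and imaginary parts of the difference of their Hermitian Gram kernels have rank at most $4d$. Hence, if $q\ge4d-1$ and $D^*(X)>4B$, every signal with $d$ complex components in $PW_B$ is determined up to a unitary matrix.
\end{remark}

We end with a reconstruction method. Since Theorem \ref{thm.suff} does not restrict the dimension of the competitor, the rank constraint on the Gram matrix of the samples can be dropped. Algorithm \ref{alg} is the resulting trace minimization, in the spirit of \cite{CSV}. It uses the reproducing kernel $K(t)=\sin(2\pi Bt)/(\pi t)$ of $PW_B$.

\begin{algorithm}[!ht]
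\caption{Reconstruction of $f\in PW_B(\R^d)$, up to an isometry, from finitely many phaseless samples}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs}: The points $x_n$ with $|n|\le N$, a tolerance $\varepsilon_N\ge0$, and numbers $y_{ij}$, computed from \eqref{data}, such that $|y_{ij}-\langle f(x_i),f(x_j)\rangle|\le\varepsilon_N$ for $|i|,|j|\le N$ and $|i-j|\le q$.
\State Form the positive definite matrix $S=(K(x_i-x_j))_{|i|,|j|\le N}$.
\State Minimize $\tr(S^{-1}\Gamma)$ over all real positive semidefinite matrices $\Gamma$ such that $|\Gamma_{ij}-y_{ij}|\le\varepsilon_N$ for $|i-j|\le q$.
\State Factor a minimizer as $\Gamma_{ij}=\langle z_i,z_j\rangle$ with $z_i\in\R^{2N+1}$.
\State \textbf{Output}: $g_N=\sum_{i,j}(S^{-1})_{ij}\,K(\cdot-x_j)\,z_i$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Let $q$ and $X$ be as in Theorem \ref{thm.suff}, let $f\in PW_B(\R^d)$, and let $\varepsilon_N\to0$. Then for large $N$ there are linear isometries $U_N:\R^d\to\R^{2N+1}$ such that $\|g_N-U_Nf\|_{L^2}\to0$.
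\end{proposition}

\begin{proof}
We have $g_N(x_i)=z_i$ and $\|g_N\|_{L^2}^2=\tr(S^{-1}\Gamma)$. The Gram matrix of the samples of $f$ is feasible. Its objective value is the squared norm of the componentwise projection of $f$ onto the span of the functions $K(\cdot-x_j)$, $|j|\le N$. Hence $\|g_N\|_{L^2}\le\|f\|_{L^2}$.

For a square integrable bandlimited signal $g$, let $T_g$ be the positive operator on $PW_B(\R)$ with kernel $\langle g(s),g(t)\rangle$. Its trace is $\|g\|_{L^2}^2$. Every subsequence of $(T_{g_N})$ has a further subsequence which converges in the weak operator topology to a positive operator of trace at most $\|f\|_{L^2}^2$. By the spectral theorem, the limit is $T_g$ for some $g\in PW_B(\ell^2)$. Weak convergence implies pointwise convergence of the kernels, so $g$ and $f$ have the same samples \eqref{data}. By Theorem \ref{thm.suff}, $T_g=T_f$. Thus the whole sequence $T_{g_N}$ converges weakly to $T_f$.

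Write $f=\sum_{k=1}^ra_k\varphi_ke_k$, where $a_k>0$ and the systems $(\varphi_k)\subset PW_B(\R)$ and $(e_k)\subset\R^d$ are orthonormal. The vectors $p_{N,k}=\int g_N\varphi_k$ satisfy
\[
\langle p_{N,k},p_{N,l}\rangle=\langle T_{g_N}\varphi_k,\varphi_l\rangle\to a_k^2\delta_{kl}.
\]
By the Gram--Schmidt process, there are isometries $U_N$ with $|p_{N,k}-a_kU_Ne_k|\to0$ for every $k$. Since $\|f\|_{L^2}^2=\sum_ka_k^2$, we obtain
\[
\|g_N-U_Nf\|_{L^2}^2\le2\|f\|_{L^2}^2-2\sum_{k=1}^ra_k\langle p_{N,k},U_Ne_k\rangle\to0 .\qedhere
\]
\end{proof}

\appendix
\section{}

We prove the two standard estimates used in Section \ref{sec.rank}. The first rests on the self-truncating sampling series of Helms and Thomas \cite{HT}.

\begin{lemma}\label{lem.approx}
Let $\tau,\delta>0$. There are $c,\ell_0>0$ such that for every interval $I$ of length $\ell\ge\ell_0$ there is a space $\cE_I$ of real functions on $I$, of dimension at most $(1+2\delta)(\tau+\delta)\ell/\pi+1$, with
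\[
\inf_{\varphi\in\cE_I+i\cE_I}\ \sup_I|h-\varphi|\le e^{-c\ell}\|h\|_\infty\qquad\text{for all }h\in\cB_\tau .
\]
\end{lemma}

\begin{proof}
Put $b=\tau+\delta$ and $t_k=\pi k/b$. Let $p=\lfloor\delta^2\ell/e\rfloor$, which is positive for large $\ell$, and
\[
\chi(t)=\Big(\frac{\sin(\delta t/p)}{\delta t/p}\Big)^p .
\]
For fixed $x$, the function $t\mapsto h(t)\chi(x-t)$ is square integrable and has type at most $b$. Its Shannon series, evaluated at $t=x$, gives
\[
h(x)=\sum_{k\in\Z}h(t_k)\varphi_k(x),\qquad\text{where }\ \varphi_k(x)=\chi(x-t_k)\,\frac{\sin b(x-t_k)}{b(x-t_k)} .
\]
Let $\cE_I$ be spanned by the $\varphi_k$ with $\operatorname{dist}(t_k,I)\le\delta\ell$. Its dimension obeys the stated bound. For every other $k$ and all $x\in I$ we have $|x-t_k|>\delta\ell$, and so
\[
|\varphi_k(x)|\le\Big(\frac{\delta\ell}{e|x-t_k|}\Big)^p\frac1{b|x-t_k|}\le\frac{e^{-p}\,\delta\ell}{b|x-t_k|^2}.
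\]
For $\ell\ge1$ these bounds sum to at most $Ce^{-p}$, where $C$ depends only on $\tau$ and $\delta$. The lemma follows with $c=\delta^2/3$.
\end{proof}

The second estimate is a quantitative form of the fact that a holomorphic function $G(z,w)$ is determined by its values on $w=\bar z$.

\begin{lemma}\label{lem.two}
There is an absolute constant $\theta>0$ with the following property. Let $G$ be holomorphic and bounded by $1$ in the bidisc $|z|,|w|<\rho$, and suppose that
\[
\iint_{\C_+\cap\{|z|<\rho\}}|G(z,\bar z)|^2\,y\,dx\,dy\le\varepsilon .
\]
Then $|G(0,w)|\le C_\rho\,\varepsilon^\theta$ for $|w|\le\rho/2$, where $C_\rho$ depends only on $\rho$.
\end{lemma}

\begin{proof}
The function $P(s,t)=G(s+it,s-it)$ is holomorphic and bounded by $1$ for complex $s,t$ with $|s|,|t|<\rho/2$. Let $J=[\rho/8,\rho/4]$ and $M=\max_{J\times J}|P|\le1$. By Cauchy's estimates, $P$ is Lipschitz on $J\times J$ with a constant depending only on $\rho$. Hence $|P|\ge M/2$ on a part of $J\times J$ of area at least $c_\rho M^2$. The hypothesis then gives $M^4\le C_\rho\varepsilon$.

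We apply the two-constants theorem in the disc $|s|<\rho/2$ slit along $J$. It provides an absolute constant $\alpha>0$ such that a holomorphic function bounded by $1$ in this disc, and by $\mu\le1$ on $J$, is bounded by $\mu^\alpha$ for $|s|\le\rho/4$. Using this first in $s$, for each $t\in J$, and then in $t$, we get $|P(s,t)|\le M^{\alpha^2}$ for $|s|,|t|\le\rho/4$. Since $G(0,w)=P(w/2,iw/2)$, the lemma holds with $\theta=\alpha^2/4$.
\end{proof}

\end{document}
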